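# Iteration Complexity of Policy Improvement for the Exploratory Optimal Dividend Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai, Gamage, Ma and Wang proved that policy iteration converges for the entropy-regularized optimal dividend problem in a diffusion model, but gave no rate. We determine the number of iterations up to a polylogarithmic factor, under weaker assumptions. Let $\mu,\sigma,c$ be the drift, volatility and discount rate, and put $S=\max\{1,(\mu/\sigma)\sqrt{2/c}\}$. Accuracy $\varepsilon$ in the $C^2$-norm on the whole half-line is reached within $\widetilde O(S)+\log_2\log_2(1/\varepsilon)$ iterations. The bound holds for every discount rate, stays bounded as the temperature tends to zero, and depends only polylogarithmically on the maximal dividend rate. We prove that both terms are necessary.

*2020 AMS Mathematics subject classification:* 93E20, 93E35, 91G05, 49M15.

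## 1. Introduction

In the dividend problem of de Finetti [4], a company seeks the largest expected discounted payout before ruin. For a Brownian surplus and a bounded dividend rate, a threshold strategy is optimal [1, 10]. Bai, Gamage, Ma and Wang [2] studied the *exploratory* version of this problem, in the sense of [18]. There the dividend rate is randomized over $[0,a]$, and its entropy is rewarded at a *temperature* $\lambda>0$. Their main convergence result [2, Theorem 4.6] says that the *Policy Iteration Algorithm* (PIA) converges to the optimal value and policy if $a>\max\{1,2\mu\}$ and $\mu>\max\{c,\sigma^2/2\}$. The proof is by compactness, as in [8], and does not say how many iterations are needed.

Rates are known in neighboring settings. On an infinite horizon with a sufficiently large discount rate, an exponential rate is proved in [17] and a doubly exponential one in [12]. Wang and Zhou [19] recently obtained algebraic rates on $\mathbb R^d$, uniformly at low temperature, with controlled and unbounded coefficients. On a finite horizon, [11] gives an exponential rate and [5] proves convergence with absorption. Also on a finite horizon, [13] proves convergence uniformly in the temperature, with quadratic rates for special models. The interpretation of the PIA as Newton's method goes back to [14]; see also [7, 9].

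These results do not cover the dividend problem with small $c$ or small $\sigma$. Moreover, the usual quadratic estimate for Newton's method involves the maximal curvature of the Hamiltonian, which here is $a^2/(12\lambda)$.

We show that the error after $n\ge n_0$ iterations is at most $2^{-2^{n-n_0}}$, where
$$
n_0\le C\,S\,(\ln M)^4,\qquad S=\max\Big\{1,\frac{\mu}{\sigma}\sqrt{\frac2c}\Big\}
$$
(Theorem 5.3). Here $C$ is an absolute constant, and $M$ measures the size of the data and stays bounded as $\lambda\downarrow0$. The condition $\mu>\max\{c,\sigma^2/2\}$ is not needed. When $S>1$, the number $S^2$ is the horizon $1/c$ measured in the time unit $\sigma^2/(2\mu^2)$. Thus the transient phase lasts about the square root of the horizon.

This order is attained. Starting from the uniform policy, the relative error can stay above $1/(4n)$ for a constant multiple of $S$ steps (Theorem 6.1). The doubly exponential rate cannot be improved either (Proposition 6.2). We do not claim that the power of the logarithm is optimal. As in [2, §4], the coefficients are constant and policy evaluation is exact.

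The proof has two main ingredients. First, we quantify the policy improvement theorem: wherever an update *lowers the slope* of the value, it raises the value by a definite amount. Second, we follow contact points between the iterates and a barrier backward along the iteration. Within logarithmically many steps we find one at which the slope was lowered. Part of this count uses an inequality for the scalar Newton method due to Radzik [15].

Section 2 sets up and normalizes the problem, and §3 describes the value function. The two ingredients are proved in §4 and combined in §5. The lower bounds are in §6. Two routine proofs are deferred to the Appendix.

## 2. Preliminaries and Problem Formulation

Let $W$ be a Brownian motion, and let $\|\cdot\|$ be the supremum norm on $\mathbb R_+=[0,\infty)$. For a probability density $\pi$ on $[0,a]$, put
$$
b^\pi=\mu-\int_0^a w\pi(w)\,dw,\qquad r^\pi=\int_0^a\big(w-\lambda\ln\pi(w)\big)\pi(w)\,dw .
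$$
A progressively measurable density process $(\pi_t)$ drives the surplus $dX_t=b^{\pi_t}dt+\sigma dW_t$, $X_0=x$, until the ruin time $\tau=\inf\{t>0:X_t<0\}$. Define
$$
J(x,\pi)=\mathbb E\int_0^\tau e^{-ct}r^{\pi_t}\,dt,\qquad V(x)=\sup_\pi J(x,\pi).
$$
The supremum is over controls for which the integral converges absolutely in expectation. Define also the Gibbs density and the Hamiltonian,
$$
G(w,y)=\frac{e^{wy/\lambda}}{\int_0^ae^{sy/\lambda}ds},\qquad
f(z)=\mu z+\lambda\ln\int_0^ae^{w(1-z)/\lambda}dw=\max_\pi\,(b^\pi z+r^\pi).
$$
The maximum is attained at $G(\cdot,1-z)$, whose drift is $f'(z)$. Starting from a feedback policy $\pi_0(w,x)$, the PIA of [2] is
$$
v_n=J(\cdot,\pi_n),\qquad \pi_{n+1}(w,x)=G\big(w,1-v_n'(x)\big).\tag{2.1}
$$

The following assumption is in force throughout. It is implied by the hypotheses of [2, Theorem 4.6].

**Assumption 2.1.** (i) $\mu,\sigma,c,\lambda>0$ and $a\ge\max\{1,2\mu\}$.

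(ii) The functions $b^{\pi_0}$ and $r^{\pi_0}$ of $x$ are bounded and continuous.

With $S$ as in §1, we set
$$
\nu=\max\{\mu,\sigma\sqrt{c/2}\},\qquad \ell=\frac{\sigma^2}{2\nu},\qquad
M=2+S+\frac{a+\lambda+\lambda\ln a+\|r^{\pi_0}\|}{\mu}.\tag{2.2}
$$
For the uniform initial policy, $r^{\pi_0}=a/2+\lambda\ln a$. The letter $C$ always denotes an absolute constant, which may change from line to line.

Direct computation gives $f''>0$, $f'(1)=\mu-a/2\le0$, and, for $z\ne1$,
$$
f'(z)=\mu-\frac{\lambda}{z-1}+\frac{a}{e^{a(z-1)/\lambda}-1},\qquad f''(z)\le\frac{\lambda}{(z-1)^2}.
$$
Hence $f$ has a unique minimizer $p_*\in[1,1+\lambda/\mu]$. Since $a\ge1$, we also have $0<f(0)\le a+\lambda\ln a$.

**Normalization.** We replace each value function $v(x)$ by $v(\ell x)/(\ell p_*)$ and put $H(p)=f(p_*p)/(\nu p_*)$. The discount rate becomes $c\ell/\nu=S^{-2}$. Except in the statements of Theorems 5.3 and 6.1, we use these units and write
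$$
c=S^{-2}\le1 .
$$
The function $H$ is smooth, $H''>0$, and
$$
-M\le H'\le1,\qquad H_*:=\min H=H(1),\qquad 0<H(0)\le M,\qquad H''\le4M^2\ \text{ on }\big(-\infty,\tfrac1{2M}\big].\tag{2.3}
$$
Let $T_q(p)=H(q)+H'(q)(p-q)$ be the tangent to $H$ at $q$. The HJB equation and the iteration (2.1) become
$$
V''+H(V')=cV,\qquad V(0)=0,\tag{2.4}
$$
$$
v_{n+1}''+T_{v_n'}(v_{n+1}')=cv_{n+1},\qquad v_{n+1}(0)=0.\tag{2.5}
$$

## 3. The Value Function and Its Regularity

Monotonicity and concavity of $V$ are shown in [2, §3] under stronger assumptions. We need versions with explicit constants, and begin with the linear equation.

**Lemma 3.1.** *Let $b:\mathbb R_+\to[-M,1]$ be continuous, and put $\mathcal L\phi=\phi''+b\phi'-c\phi$.*

*(i) If $\phi\in C^2$ is bounded, $\mathcal L\phi\le0$ and $\phi(0)\ge0$, then $\phi\ge0$. For bounded continuous $D$, the problem $\mathcal L\phi=-D$, $\phi(0)=0$ has a unique bounded solution, and*
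$$
\|\phi\|+\|\phi'\|\le M^C\sup_{x\ge0}\int_x^{x+1}|D| .
$$

*(ii) The bounded solution of $\mathcal L\psi=0$, $\psi(0)=1$ is positive, and $k=-\psi'/\psi$ satisfies*
$$
k'=k^2-bk-c,\qquad k_0:=\frac{c}{M+1}\le k\le2.\tag{3.1}
$$

**Proposition 3.2.** *The function $V$ is a nonnegative classical solution of (2.4), and the associated Gibbs policy $\pi^*$ is optimal. The iterates solve (2.5), and for all $n\ge0$,*
$$
R_n:=v_n''+H(v_n')-cv_n\ge0,\qquad -MS^2\le v_n\le v_{n+1}\le V\le MS^2 .
$$
*The first and second derivatives of $V$ and of all $v_n$ are bounded by a number $Q=M^C\ge M$.*

*Proofs.* See the Appendix. ∎

Since $H$ is Lipschitz, $V$ extends to $\mathbb R$ as a solution of the differential equation in (2.4). We use this extension from now on.

**Proposition 3.3.** *(i) On $\mathbb R$ we have $V'>0$, and $k=-V''/V'$ satisfies (3.1) with $b=H'(V')$. In particular, $V'$ decreases from $\infty$ to $0$. Moreover, $|V''|$ is nonincreasing.*

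*(ii) Define $x_*\in\mathbb R$ by $V'(x_*)=1$, and put $x_1=x_*-1$. Then $cV(x_*)<H_*$ and $x_*\le S\ln(2Q)$. Furthermore,*
$$
k\le1/S\ \text{ on }[x_*,\infty);\qquad k\le6/S\ \text{ and }\ V'\le e^2\ \text{ on }[x_1,\infty).
$$

*Proof.* (i) On each half-line $[x_0,\infty)$, the function $V'$ is a bounded solution of $\mathcal L\phi=0$. It is not identically zero because $H(0)>0$. By Lemma 3.1(ii), it has a constant sign and (3.1) holds. The sign is positive because $V\ge0=V(0)$ on $\mathbb R_+$.

The function $h=-V''$ is positive, tends to $0$ at $\infty$, and satisfies $h''+bh'=ch+H''(V')h^2>0$. It therefore has no local maximum and is nonincreasing.

(ii) We have $H_*-cV(x_*)=-V''(x_*)>0$. To the left of $x_*$ we have $b\ge0$, so $V'''\ge cV'$. If $x_*>0$, this gives $Q\ge V'(0)\ge\cosh(x_*/S)$.

To the right of $x_*$ we have $b\le0$, so $k'\ge k^2-c$. If $k$ exceeded $1/S$ there, it would blow up. Finally, on $[x_1,x_*]$ we use $(k+c)'\ge-(k+c)$ and $k\le2$. ∎

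The next lemma uses the fact that the equation does not depend on $x$.

**Lemma 3.4.** *Let $z\ge0$, and define $\xi\in\mathbb R$ by $V(\xi)=v_n(z)$. Then $v_n'(z)\le V'(\xi)$ and $H(v_n'(z))>cv_n(z)$.*

*Proof.* The function $\phi=V(\xi+\cdot)-v_n(z+\cdot)$ satisfies $\phi(0)=0$ and $\mathcal L\phi\le0$, where $b$ is a difference quotient of $H$. Hence $\phi\ge0$ and $\phi'(0)\ge0$.

If $\xi\le x_*$, then $cv_n(z)<H_*$. If $\xi>x_*$, then $v_n'(z)\le V'(\xi)<1$, and so $H(v_n'(z))\ge H(V'(\xi))>cV(\xi)$. ∎

## 4. Policy Update

The policy improvement theorem [2, Theorem 4.4] states that $v_{n+1}\ge v_n$. We first make it quantitative. Fix $n$ and put
$$
u=v_{n+1}-v_n,\qquad Y=H(v_n')-cv_n,\qquad \delta=H_*-cv_n,\qquad \eta=\min\Big\{1,\frac{(u')^-}{Y}\Big\}.\tag{4.1}
$$
Here $Y>0$ by Lemma 3.4, and clearly $\delta\le Y$.

**Theorem 4.1.** *On $\mathbb R_+$ we have $u\ge\eta\max\{v_n',\,S\delta\}$.*

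*Proof.* Write $b=H'(v_n')$ and $R=R_n$. Then
$$
u''=cu-bu'-R,\qquad v_n''=R-Y,\qquad Y'=b(R-Y)-cv_n'.
$$
For a constant $\eta_0\in[0,1]$, set $U=u-\eta_0v_n'$ and $Z=u'+\eta_0Y$. Since $R\ge0$ and $b\le1$,
$$
U'=Z-\eta_0R\le Z,\qquad Z'+bZ=cU-(1-\eta_0b)R\le cU.\tag{4.2}
$$

*Step 1: $u\ge\eta v_n'$.* Let $\eta_0=\eta(z)>0$, so that $Z(z)\le0$, and suppose that $U(z)<0$. By (4.2), $Z\le0$ as long as $U<0$, and $U$ is nonincreasing as long as $Z\le0$. Thus $Z\le0$ and $U\le U(z)$ on $[z,\infty)$.

On this half-line $Z'\le-Z+cU(z)$, so $\limsup_{x\to\infty}Z<0$. Then $U\to-\infty$, which is impossible because $U$ is bounded.

*Step 2: $u\ge\eta S\delta$.* The function $\eta$ is locally Lipschitz. Consider the open set $\{\eta\delta>0\}$. At a point of this set where $\eta<1$, we have $u'=-\eta Y$ nearby, and (4.2) gives $Y\eta'\ge-c(u-\eta v_n')$. The right side is nonpositive by Step 1, and $0<\delta\le Y$. Hence
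$$
\delta\eta'\ge-c(u-\eta v_n').
$$
This inequality also holds a.e. where $\eta=1$, since $\eta'=0$ a.e. there.

As $\delta'=-cv_n'$, we obtain $(\eta\delta)'\ge-cu$. We also have $u'\le-\eta\delta$. Therefore $h=\eta\delta-u/S$ satisfies $h'\ge h/S$ a.e. on $\{h>0\}\subset\{\eta\delta>0\}$. Since $h$ is bounded, it is nowhere positive. ∎

Theorem 4.1 is informative only where the update lowers the slope. We now show that such points occur frequently, and in useful locations.

**Definition 4.2.** Let $0<\varepsilon\le M$. An *$\varepsilon$-barrier* is a concave, $C^1$, piecewise $C^2$ function $\Phi$ on $\mathbb R_+$ such that $\Phi(0)\le0$, $\Phi(\infty)=-\infty$, $\Phi'\le Q$, and
$$
H(\Phi')-c\Phi\ge K+\varepsilon\quad\text{on }(0,\infty),\qquad\text{where }K(x):=-\Phi''(x-).\tag{4.3}
$$

Applying (4.3) at a point where $\Phi'=1$ shows that
$$
c\Phi\le H_*-\varepsilon\quad\text{at every }x>0\text{ with }\Phi'(x)\ge1.\tag{4.4}
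$$
We put
$$
\Lambda=\ln(2MQ/\varepsilon),\qquad \Delta_n=\max_{\mathbb R_+}(\Phi-v_n).
$$
The sequence $\Delta_n$ is nonincreasing.

**Proposition 4.3.** *There is an integer $N\le C\Lambda$ with the following property. Let $\Phi$ be an $\varepsilon$-barrier, and suppose that $\Delta_{n+N}>0$. Then there are $j\in\{n,\dots,n+N-1\}$ and $z>0$ such that the numbers*
$$
q=v_j'(z),\qquad p=v_{j+1}'(z),\qquad \omega=\Phi'(z),\qquad \widehat Y=H(q)-cv_{j+1}(z)
$$
*satisfy the following.*

*(a) $\Phi(z)-v_{j+1}(z)\ge\Delta_{n+N}$, $\;p<q$, and $p\le\omega$.*

*(b) If $\omega<1$, then $T_q(p)-cv_{j+1}(z)\le K(z)$. In particular, $q-p\ge\widehat Y-K(z)$.*

*(c) If $\omega\ge1$, then either $q-p\ge\widehat Y$, or*
$$
q\ge\frac\omega2\quad\text{and}\quad q-p\ge\kappa\widehat Y,\qquad\text{where }\kappa:=1-\frac{K(z)}{H(\omega)-c\Phi(z)}.
$$

*Proof.* Let $g(\omega)=H(\omega\vee1)-H_*$. We use two families of maps, both satisfying $\Psi(\omega)\le\omega$:
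$$
\text{type A: }\ \Psi(\omega)=\omega-\alpha g(\omega)^2,\ \ \alpha\ge0;\qquad\quad
\text{type B: }\ \Psi(\omega)=(\omega\wedge1)-d,\ \ d>0 .
$$
A *contact of index $i$* is a pair $(z,\Psi)$ with $z>0$ such that
$$
\Phi(z)-v_i(z)\ge\Delta_{n+N},\qquad v_i'(z)=\Psi(\Phi'(z)),\qquad v_i''(z)\ge-s,
$$
where $-s$ is the left derivative of $\Psi\circ\Phi'$ at $z$. A maximizer of $\Phi-v_{n+N}$ gives a contact of index $n+N$, of type A with $\alpha=0$.

At a contact of index $i$, write $\omega=\Phi'(z)$, $p=v_i'(z)$, $q=v_{i-1}'(z)$, $K=K(z)$ and $g=g(\omega)$. For type A,
$$
s=K(1-2\vartheta),\qquad \vartheta:=\alpha gH'(\omega)^+ .
$$
For type B, $s=K$ if $\omega<1$, and $s=0$ if $\omega\ge1$. By (2.5),
$$
T_q(p)-c\Phi(z)\le T_q(p)-cv_i(z)\le s.\tag{4.5}
$$

*Step 1: lowering the index.* Suppose that a map $\widehat\Psi$ of either type satisfies $q<\widehat\Psi(\omega)$. Let
$$
\hat z=\inf\{x>z:\ v_{i-1}'(x)\ge\widehat\Psi(\Phi'(x))\}.
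$$
The function $\Phi-v_{i-1}$ increases on $[z,\hat z)$ and tends to $-\infty$ at infinity, so $\hat z<\infty$. Since $v_{i-1}\le v_i$ and $\hat z$ is a first crossing from below, $(\hat z,\widehat\Psi)$ is a contact of index $i-1$.

*Step 2: if $q\le p$, the index can be lowered, but at most $C\Lambda$ times in succession.* There are three cases.

*Case 1: type A and $q\ge1$.* Put $Y_\Phi=H(\omega)-c\Phi(z)$. By (4.3) and (4.4), $Y_\Phi\ge\max\{K+\varepsilon,g\}$. Since $T_q(p)\ge H(q)$, (4.4) and (4.5) give
$$
0<H(q)-c\Phi(z)\le K(1-2\vartheta).
$$
Thus $2\vartheta<1$, and
$$
g\ge H(\omega)-H(q)\ge Y_\Phi-(Y_\Phi-\varepsilon)(1-2\vartheta)\ge\max\{2\vartheta g,\varepsilon\}.
$$
Dividing by $H'(\omega)\in(0,1]$ and using convexity, we get $\omega-q\ge\max\{2\alpha g^2,\varepsilon\}$.

Apply Step 1 with the type A map of parameter $\hat\alpha=\frac34(\omega-q)/g^2$. Then
$$
\hat\alpha\ge\tfrac32\alpha,\qquad \frac{3\varepsilon}{4Q^2}\le\hat\alpha\le\frac{Q}{\varepsilon^2}.
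$$
So Case 1 occurs at most $C\Lambda$ times in succession.

*Case 2: type A and $q<1$.* If $q=\omega$, then $p=\omega<1$, and (4.5) contradicts (4.3). Hence $q<\omega\wedge1$. Apply Step 1 with any type B map for which $0<d<(\omega\wedge1)-q$.

*Case 3: type B.* Put $\bar\omega=\omega\wedge1$, $F=H-H(\bar\omega)+\varepsilon$ and $B=|H'|$. By (4.3)–(4.5), $T_q(p)\le H(\bar\omega)-\varepsilon$. That is,
$$
F(q)\le B(q)(p-q).
$$
By convexity, $F(q)\ge F(p)+B(p)(p-q)$. Together these give Radzik's inequality
$$
\frac{F(p)}{F(q)}+\frac{B(p)}{B(q)}\le1 .
$$
Hence $F(q)B(q)\ge4F(p)B(p)$. We also have $F(q)B(q)\ge F(q)^2/(p-q)\ge\varepsilon^2/(2Q)$.

Define the potential of a type B contact as
$$
P(\bar\omega,d)=\big[H(\bar\omega-d)-H(\bar\omega)+\varepsilon\big]\,|H'(\bar\omega-d)|=F(p)B(p).
$$
Apply Step 1 with a type B map whose parameter $\hat d<\bar\omega-q$ is so close to $\bar\omega-q$ that $P(\bar\omega,\hat d)\ge\frac12F(q)B(q)$. By convexity, $P$ is nonincreasing in $\bar\omega\le1$, and moving to the right does not increase $\bar\omega$. So the new potential is at least twice the old one, and at least $\varepsilon^2/(4Q)$.

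Since $|p|\le Q$ at every contact, the potential never exceeds $3M^2Q$. So Case 3 occurs at most $C\Lambda$ times.

The construction never returns from type B to type A. For a suitable $N\le C\Lambda$, it therefore reaches a contact of index $i\ge n+1$ with $q>p$. Put $j=i-1$.

*Step 3: the final contact.* Assertion (a) is immediate. Since $H'\le1$, (4.5) gives $q-p\ge\widehat Y-s$. If $\omega<1$, then $s=K$, and (b) follows.

Now let $\omega\ge1$. If $s\le0$, the first alternative in (c) holds. Otherwise the contact is of type A with $\vartheta<1/2$. From $g\le H'(\omega)(\omega-1)$ we get
$$
\omega-p=\alpha g^2\le\vartheta\omega,
$$
so $q\ge\omega/2$. Also $H(q)\ge H(\omega)-H'(\omega)\alpha g^2$, so $\widehat Y\ge Y_\Phi-\vartheta g\ge(1-\vartheta)Y_\Phi$. Therefore $s\le K(1-\vartheta)\le(1-\kappa)\widehat Y$, which is the second alternative. ∎

## 5. Rate of Convergence — A Barrier Approach

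We now apply §4 to barriers built from $V$. Fix $0<\varepsilon\le M$ and put
$$
\Theta=S\varepsilon,\qquad \Omega_0=3S^2+2Sx_1^+,\qquad \Omega(y)=\Omega_0+\tfrac12\big((y-x_1)^+\big)^2 .
$$
By Proposition 3.3, $\Omega_0\le5S^2\ln(2Q)\le5S^2\Lambda$. We call a function $v$ *$\varepsilon$-accurate* if
$$
v(x)\ge V(y)-\varepsilon\Omega(y)\qquad\text{for all }x\ge0\text{ and all real }y\le x.\tag{5.1}
$$
By Proposition 3.2, $v_0$ is $M$-accurate.

The barrier stretches $V$ horizontally to the left of $x_1$, and bends it down to the right of $x_1$. For $y\ge x_1\wedge0$, let
$$
X(y)=y+\Theta\int_0^y\frac{\mathbf 1_{\{s<x_1\}}}{V'(s)}\,ds,\qquad
\Upsilon(y)=V(y)-3\varepsilon S^2-\Theta(x_1-y)^+-\frac\varepsilon2\big((y-x_1)^+\big)^2 .
$$
The function $\Upsilon$ increases up to the point $\bar y>x_1$ where $V'(\bar y)=\varepsilon(\bar y-x_1)$, and decreases afterwards. Put $y(x)=X^{-1}(x)\wedge\bar y$, so that $y(x)\le x$. For an arbitrary cutoff $\zeta\ge X(\bar y)^+$, define
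$$
\Phi(x)=\Upsilon(y(x))-\frac\varepsilon2\big((x-\zeta)^+\big)^2 .
$$

Write $y=y(x)$ and $t=y-x_1$. Then $c\Phi(x)\le cV(y)-3\varepsilon$, and differentiation gives
$$
\Phi'=V'(y),\qquad K=\frac{|V''(y)|\,V'(y)}{V'(y)+\Theta}\qquad\text{if }t\le0,\tag{5.2}
$$
$$
\Phi'=V'(y)-\varepsilon t-\varepsilon(x-\zeta)^+,\qquad K\le|V''(y)|+\varepsilon,\qquad V'(y)\ge\varepsilon t\qquad\text{if }t>0.\tag{5.3}
$$
Thus $\Phi$ is concave and $C^1$, with $\Phi(0)\le0$ and $\Phi'\le Q$. Inequality (4.3) holds where $t\le0$.

Where $t>0$, put $\hat p=\max\{\Phi'(x),\,V'(y)\wedge1\}$. We claim that $V'(y)-\varepsilon\le\hat p\le V'(y)$. For $t\ge1$ we have $\hat p=V'(y)$. For $t<1$, either $\Phi'(x)=V'(y)-\varepsilon t$, or $x>\zeta$ and $V'(y)=\varepsilon t$. The claim follows in both cases. Hence
$$
H(\Phi')\ge H(\hat p)\ge H(V'(y))-\varepsilon\ge c\Phi+K+\varepsilon .\tag{5.4}
$$
So $\Phi$ is an $\varepsilon$-barrier. Since $k\le6/S$ on $[x_1,\infty)$, we also have
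$$
\frac{\varepsilon}{K+\varepsilon}\ge\frac{\Theta}{6\,(V'(y)+\Theta)}\qquad\text{if }t>0.\tag{5.5}
$$

**Lemma 5.1.** *Suppose that $v_n$ is $2\varepsilon$-accurate and that $\Delta_{n+N}>0$. Put $t_0=32S\Lambda$. Then:*

*(i) $\Delta_n-\Delta_{n+N}\ge\Theta/C$;*

*(ii) if $\Delta_{n+N}>2\varepsilon t_0^2$, then $\Delta_n-\Delta_{n+N}\ge\Delta_{n+N}/(128\Lambda)$.*

*Proof.* Take $j$ and $z$ from Proposition 4.3. We use the notation (4.1) for the index $j$, evaluate all functions at $z$, and put $y=y(z)$ and $t=y-x_1$. By Proposition 4.3(a),
$$
\Delta_n\ge\Phi(z)-v_j(z)\ge\Delta_{n+N}+u .
$$
So it suffices to bound $u$ from below. Note that $(u')^-=q-p$ and $Y=\widehat Y+cu$.

(i) If $cu>\varepsilon$, then $u>\varepsilon S^2\ge\Theta$. We may therefore assume that $Y\le\widehat Y+\varepsilon$.

*Case 1: $\omega\ge1$.* By (4.4), $\widehat Y\ge\varepsilon$ and $\delta\ge\varepsilon$. So $Y\le2\widehat Y$ and $S\delta\ge\Theta$. Under the first alternative of Proposition 4.3(c), Theorem 4.1 gives $u\ge\Theta/2$. Under the second, it gives
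$$
u\ge\frac\kappa2\max\Big\{\frac\omega2,\Theta\Big\}\ge\frac{\kappa(\omega+\Theta)}6 .
$$
If $t\le0$, then $\kappa\ge\Theta/(\omega+\Theta)$ by (5.2). If $t>0$, then
$$
\kappa\ge\frac{\varepsilon}{K+\varepsilon}\ge\frac{\Theta}{6(e^2+\Theta)}
$$
by (4.3) and (5.5). Either way, $u\ge\Theta/C$.

*Case 2: $\omega<1$.* Here $t>0$ and $\hat p=V'(y)\wedge1$. If $q\le\hat p$, then $T_q(p)\ge H(q)\ge H(\hat p)$, and (5.4) contradicts Proposition 4.3(b). Thus
$$
q>\hat p\ge e^{-2}V'(y).
$$
Next, $q-p\ge\varepsilon$. For $t\ge1$, this follows from $q-p\ge V'(y)-\omega\ge\varepsilon t$. For $t<1$, we have $\hat p=1$, so $\widehat Y\ge K+\varepsilon$ by (5.4), and Proposition 4.3(b) applies.

Since $Y\le(q-p)+K+\varepsilon$, we get $\eta\ge\varepsilon/(2(K+\varepsilon))$. Theorem 4.1 and (5.5) give
$$
u\ge\frac{\Theta\max\{e^{-2}V'(y),\,S\delta\}}{12\,(V'(y)+\Theta)} .
$$
It remains to show that $V'(y)\ge\Theta/e$ or $S\delta\ge\Theta$.

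Let $\Theta\le1$. If $t\le S$, then $V'(y)\ge1/e$, because $k\le1/S$ beyond $x_*$. If $t\ge S$, then $V'(y)\ge\varepsilon t\ge\Theta$.

Let $\Theta\ge1$. By concavity of $V$,
$$
v_j(z)\le\Phi(z)\le V(x_*)+t-\frac{\varepsilon t^2}2-3\varepsilon S^2\le V(x_*)+\frac1{2\varepsilon}-3\varepsilon S^2\le V(x_*)-\varepsilon S^2 .
$$
So $\delta\ge\varepsilon$. This proves (i).

(ii) By $2\varepsilon$-accuracy and $16\Omega_0\le t_0^2$,
$$
\Delta_{n+N}\le V(y)-v_j(z)\le2\varepsilon\Omega(y)\le2\varepsilon\max\{t,t_0\}^2 .
$$
Hence $t>t_0$, $\omega<1$, and $\Delta_{n+N}\le2\varepsilon t^2$.

Now use $2\varepsilon$-accuracy with the point $x_1+t/2$. Since $V'\ge\varepsilon t$ on $(-\infty,y]$,
$$
v_j(z)\ge V(x_1+t/2)-\tfrac38\varepsilon t^2\ge V(x_1+t/8).
$$
So the point $\xi$ defined by $V(\xi)=v_j(z)$ lies in $[x_*+t/16,\,y]$. Put $\bar q=V'(\xi)\in[\varepsilon,1)$ and $B=|H'(\bar q)|$.

On $[x_*,\xi]$, (3.1) gives $k'\le(1/S+B)k-c$. Moreover, $k(x_*)\le1/S$ and $\int_{x_*}^\xi k=\ln(1/\bar q)\le\Lambda-1$. Integrating, we obtain $ct/16\le(1/S+B)\Lambda$. Since $t\ge32S\Lambda$, it follows that
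$$
B\ge\frac{ct}{32\Lambda}.
$$

By Lemma 3.4, $p<q\le\bar q$. The map $q\mapsto T_q(p)$ is nonincreasing for $q\ge p$, and $\bar q-p\ge V'(y)-\omega\ge\varepsilon t$. Hence
$$
T_q(p)-cv_j(z)\ge T_{\bar q}(p)-cV(\xi)\ge|V''(\xi)|+B\varepsilon t .
$$
On the other hand, $K\le|V''(y)|+\varepsilon\le|V''(\xi)|+\varepsilon$. Proposition 4.3(b) now yields $cu\ge B\varepsilon t-\varepsilon$. Therefore
$$
u\ge\varepsilon\Big(\frac{t^2}{32\Lambda}-S^2\Big)\ge\frac{\varepsilon t^2}{64\Lambda}\ge\frac{\Delta_{n+N}}{128\Lambda}. \qquad ∎
$$

**Proposition 5.2.** *If $v_n$ is $2\varepsilon$-accurate, then $v_{n+m}$ is $\varepsilon$-accurate for some $m\le CS\Lambda^3$.*

*Proof.* All later iterates are also $2\varepsilon$-accurate. Divide them into blocks of $N$ steps. Initially $\Delta_n\le2MS^2$. By Lemma 5.1(ii), the gap is at most $2\varepsilon t_0^2$ after $C\Lambda^2$ blocks. By Lemma 5.1(i), it is nonpositive after a further $C\varepsilon t_0^2/\Theta\le CS\Lambda^2$ blocks.

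These counts do not depend on $\zeta$. Letting $\zeta\to\infty$, we obtain $m\le CS\Lambda^3$ such that $v_{n+m}(x)\ge\Upsilon(y(x))$ for all $x\ge0$.

Let $x\ge x_1\wedge0$ and $y'=X^{-1}(x)$. By concavity, $V(x)-V(y')\le V'(y')(X(y')-y')\le\Theta x_1^+$. Hence
$$
\Upsilon(y(x))\ge\Upsilon(y')\ge V(x)-\varepsilon\Omega(x).
$$
The left side is nondecreasing in $x$, and $V-\varepsilon\Omega$ is increasing on $(-\infty,x_1]$. This gives (5.1). ∎

We can now prove the main result, which we state in the original units.

**Theorem 5.3.** *There is an absolute constant $C$ with the following property. Under Assumption 2.1, with $\ell$ and $M$ as in (2.2), there is an integer*
$$
n_0\le C\max\Big\{1,\frac\mu\sigma\sqrt{\frac2c}\Big\}(\ln M)^4
$$
*such that for all $n\ge n_0$,*
$$
\ell^{-1}\|V-v_n\|+\|V'-v_n'\|+\ell\,\|V''-v_n''\|\le2^{-2^{n-n_0}}.\tag{5.6}
$$
*Moreover, with the optimal policy $\pi^*(w,x)=G(w,1-V'(x))$,*
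$$
\sup_{w\in[0,a],\,x\ge0}\Big|\ln\frac{\pi_{n+1}(w,x)}{\pi^*(w,x)}\Big|\le\frac a\lambda\,2^{-2^{n-n_0}} .
$$

*Proof.* In normalized units, put $e_n=V-v_n$ and $E_n=\|e_n\|+\|e_n'\|$.

*Step 1: the transient phase.* Fix $m\ge1$. Starting from the $M$-accuracy of $v_0$, apply Proposition 5.2 about $(m+1)\log_2M$ times. We find that $v_{n_1}$ is $\varepsilon$-accurate with $\varepsilon=M^{-m}$, for some $n_1\le Cm^4S(\ln M)^4$.

Take $y=x\wedge(x_*+\varepsilon^{-1/4})$ in (5.1). Since $V'(x_*+s)\le e^{-k_0s}$ for $s\ge0$,
$$
\|e_{n_1}\|\le k_0^{-2}\varepsilon^{1/4}+\varepsilon\Omega_0+2\varepsilon^{1/2}\le M^C\varepsilon^{1/4}.
$$
Landau's inequality $\|\phi'\|^2\le4\|\phi\|\|\phi''\|$ and the bound $\|e_n''\|\le2Q$ then give $E_{n_1}\le M^{C-m/8}$.

*Step 2: a quadratic estimate that is uniform at low temperature.* Subtracting (2.5) from (2.4) gives
$$
e_{n+1}''+H'(v_n')e_{n+1}'-ce_{n+1}=-D_n,\qquad D_n:=H(V')-T_{v_n'}(V').\tag{5.7}
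$$
Suppose that $h:=\|e_n'\|\le1/(4M)$. By convexity,
$$
0\le D_n\le h\,\big[H'(V'+h)-H'(V'-h)\big].
$$
Where $V'\le1/(4M)$, (2.3) gives $D_n\le8M^2h^2$.

On the remaining set $H''$ may be large, but there $|V''|\ge k_0/(4M)$. The substitution $p=V'(x)$ gives
$$
\int_{\{V'>1/(4M)\}}D_n\,dx\le\frac{4Mh}{k_0}\int_{\mathbb R}\big[H'(p+h)-H'(p-h)\big]dp\le\frac{8M(M+1)}{k_0}\,h^2 .
$$
By Lemma 3.1(i), $E_{n+1}\le M^{C_1}E_n^2$ whenever $E_n\le1/(4M)$, for an absolute constant $C_1$.

*Step 3: conclusion.* Choose the absolute constant $m$ so that $M^{C_1}E_{n_1}\le M^{-5}$. Then $E_{n_1+j}\le M^{-5\cdot2^j}$ for all $j\ge0$. By (5.7),
$$
\|e_{n+1}''\|\le ME_{n+1}+(M+1)E_n .
$$
The left side of (5.6) equals $p_*(E_n+\|e_n''\|)$, and $p_*\le M$. So (5.6) holds with $n_0=n_1+1$. The estimate for the policies follows from $|\partial_y\ln G(w,y)|\le a/\lambda$. ∎

## 6. Lower Bounds

We first show that the factor $S$ in Theorem 5.3 cannot be replaced by a smaller power of $S$. The statement is in the original units.

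**Theorem 6.1.** *There are absolute constants $\gamma,S_0>0$ with the following property. Suppose that $S\ge S_0$, that $a=\mu S^2\ge1$, and that $\pi_0$ is uniform. Then for all sufficiently small $\lambda>0$,*
$$
V(\ell)-v_n(\ell)\ge\frac{V(\ell)}{4n}\ge\frac{\ell S^2}{8n},\qquad 1\le n\le\gamma S .
$$

For these data $\ln M\le C\ln S$. So the smallest $n_0$ for which (5.6) holds lies between $S/C$ and $CS(\ln S)^4$.

*Proof.* We normalize as in §2, but without the factor $p_*$. Then $\mu=1$, $\sigma^2=2$, $c=S^{-2}$ and $a=1/c$. All $O(\cdot)$ terms have absolute constants.

*Step 1: threshold strategies.* Define $\rho,\theta>0$ by $\rho(1+\rho)=c$ and $\theta(\theta+a-1)=c$. Then
$$
\rho=c(1+O(c)),\qquad \theta=O(c^2),\qquad \alpha:=\frac{c}{a\theta}\in[1-c,1].
$$
Put $\chi(x)=e^{\rho x}-e^{-(1+\rho)x}$. Let $J_\beta$ be the unregularized value of paying at rate $a$ above $\beta$ and nothing below. Matching first derivatives at $\beta$ gives the classical formulas (cf. [1, 6])
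$$
J_\beta=\frac{\chi}{\Gamma(\beta)}\ \text{ on }[0,\beta],\qquad J_\beta'=\theta\Big(\frac ac-J_\beta\Big)\ \text{ on }[\beta,\infty),\qquad \Gamma:=\alpha(\chi'+\theta\chi).
$$
In particular,
$$
\Gamma(\beta)\ge\alpha\chi'(\beta)\ge\alpha\rho e^{\rho\beta}.\tag{6.1}
$$

The function $h=J_\beta'-1$ satisfies $h'+bh=cJ_\beta-1$, where $b=1-a\mathbf 1_{\{x>\beta\}}$. Since $J_\beta$ is strictly increasing, $h\,e^{\int_0^xb}$ first decreases and then increases. It is negative for large $x$. So if $J_\beta'(0)>1$, then $J_\beta'-1$ has exactly one zero, where it changes sign from positive to negative.

*Step 2: the limit $\lambda\downarrow0$.* Let $y_\lambda$ be continuous, uniformly bounded functions that converge pointwise to a function with the sign of $x-\beta$. The mean of $G(\cdot,y_\lambda(x))$ tends to $a\mathbf 1_{\{x>\beta\}}$ for $x\neq\beta$. The entropy reward tends to zero uniformly, because $G(w,y)\le1/a+|y|/\lambda$.

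By Lemma 3.1, the values of these policies are bounded in $C^2$. By compactness and uniqueness for the limiting linear equation, they converge to $J_\beta$ in $C^1_{\rm loc}$. In particular, $\liminf_{\lambda\downarrow0}V\ge J_\beta$ for every $\beta$.

The uniform policy has the limiting value
$$
\bar v_0=\frac a{2c}(1-e^{-\theta_0x}),\qquad \theta_0(\theta_0+a/2-1)=c .
$$
Its slope is decreasing and starts at a value $1+O(c)$ larger than $1$. The slope equals $1$ at the point $\beta_1$ where $\bar v_0=(1-\theta_0)/c$. Hence $\rho\beta_1=1+O(c)$.

By induction, $v_n\to J_{\beta_n}$ for each $n\ge1$, where $\beta_{n+1}$ is the unique solution of $J_{\beta_n}'=1$. Step 1 applies at each stage, because monotonicity of the iteration gives $J_{\beta_n}'(0)\ge\bar v_0'(0)>1$. For the same reason, $\Gamma(\beta_n)$ is nonincreasing.

*Step 3: a recursion.* Put $t_n=\ln(\Gamma(\beta_n)/\rho)$, so that $t_1=1+O(c)$. We claim that, as long as $t_n\ge0$,
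$$
t_{n+1}\ge1-e^{-t_n}-Cc.\tag{6.2}
$$
If $\beta_{n+1}\le\beta_n$, then $\chi'(\beta_{n+1})=\Gamma(\beta_n)$. By (6.1), $t_{n+1}\ge t_n-O(c)$, which implies (6.2).

Suppose that $\beta_{n+1}>\beta_n$, and put $s=t_n-\rho\beta_n\in[-O(c),t_n]$. We have
$$
J_{\beta_n}(\beta_n)\le\frac{e^{-s}}\rho,\qquad J_{\beta_n}(\beta_{n+1})=\frac{1-\theta}c,\qquad J_{\beta_n}'\le\frac1\alpha\ \text{ on }[\beta_n,\infty).
$$
Therefore $\rho(\beta_{n+1}-\beta_n)\ge1-e^{-s}-O(c)$. By (6.1),
$$
t_{n+1}\ge t_n-(s-1+e^{-s})-O(c).
$$
The function $s-1+e^{-s}$ is increasing for $s\ge0$ and is $O(c^2)$ for $-O(c)\le s\le0$. So (6.2) follows.

If $t_n\ge1/(2n)$ and $Cc\le1/(8n^2)$, then (6.2) gives
$$
t_{n+1}\ge\frac1{2n}-\frac1{4n^2}\ge\frac1{2(n+1)} .
$$
Thus $t_n\ge1/(2n)$ for $n\le\gamma S$, with $\gamma$ a small absolute constant.

*Step 4: comparison with a better threshold.* Since $\alpha e^{-(1+\rho)\beta_n}\le\Gamma(\beta_n)\le\Gamma(\beta_1)=O(c)$, we have $\beta_n\ge1$ for large $S$.

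For $\beta=2\ln(1/c)$, we have $\Gamma(\beta)=\rho\,(1+O(c\ln(1/c)))$. So for large $S$ and $n\le\gamma S$,
$$
J_\beta(1)\ge0.6\,S^2,\qquad
\frac{J_{\beta_n}(1)}{J_\beta(1)}=\frac{\Gamma(\beta)}{\Gamma(\beta_n)}\le\exp\Big(O\big(c\ln\tfrac1c\big)-\frac1{2n}\Big)\le1-\frac1{3n}.
$$
Only finitely many indices $n$ are involved, so Step 2 completes the proof. ∎

The doubly exponential rate is exact for every choice of data, unless the initial policy is already optimal.

**Proposition 6.2.** *If $v_0\ne V$, there is a constant $C'$, depending on the data, such that $\|V-v_n\|\ge\exp(-C'2^n)$ for all $n$.*

*Proof.* By the strong maximum principle, $e_0(1)>0$. Consider the operator $\mathcal L$ in (5.7). Let $\varphi$ solve $\mathcal L\varphi=0$ with $\varphi(0)=0$ and $\varphi'(0)=1$, and let $\psi$ be as in Lemma 3.1. For $y\le1$, the Green function at $(1,y)$ equals
$$
\varphi(y)\,\psi(1)\,e^{\int_0^yb}\ge e^{-3-M}y .
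$$
Since $H''$ has a positive minimum on $[-Q,Q]$, there is $\gamma'>0$, independent of $n$, such that
$$
e_{n+1}(1)\ge\gamma'\int_0^1y\,e_n'(y)^2dy .
$$

Put $l_n=\ln(4Q/e_n(1))\ge\ln2$. Since $|e_n'|\le2Q$, the Cauchy–Schwarz inequality gives
$$
\tfrac12e_n(1)\le\int_{e^{-l_n}}^1|e_n'|\le\Big(l_n\int_0^1y\,e_n'(y)^2dy\Big)^{1/2}.
$$
Thus $l_{n+1}\le2l_n+\ln l_n+C'$. This first gives $l_n\le C'3^n$. Dividing the recursion by $2^{n+1}$ and summing then gives $l_n\le C'2^n$. ∎

## 7. Appendix

### 7.1 Proof of Lemma 3.1

The diffusion $dX=b(X)dt+\sqrt2\,dW$ has a unique strong solution. It is standard (see [3, Chapter II] and [16, §5.5]) that
$$
\phi(x)=\mathbb E_x\int_0^\tau e^{-ct}D(X_t)\,dt,\qquad \psi(x)=\mathbb E_xe^{-c\tau}
$$
are the bounded solutions of the two problems. Itô's formula gives the maximum principle. In particular, $\|\phi\|\le\|D\|/c$, and $\psi$ is positive and nonincreasing.

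(i) Put $[D]=\sup_x\int_x^{x+1}|D|$. Let $\tilde\phi$ be the bounded solution of $\tilde\phi''-\tilde\phi=-D$, $\tilde\phi(0)=0$. Its kernel is $\frac12(e^{-|x-y|}-e^{-x-y})$, so $\|\tilde\phi\|+\|\tilde\phi'\|\le C[D]$. Since
$$
\mathcal L(\phi-\tilde\phi)=-(1-c)\tilde\phi-b\tilde\phi',
$$
we get $\|\phi\|\le CMS^2[D]$.

Every interval of length $1/M$ contains a point where $|\phi'|\le2M\|\phi\|$. Gronwall's inequality on that interval gives $\|\phi'\|\le CM(\|\phi\|+[D])$.

(ii) The Riccati equation follows by differentiation, and $k\ge0$. If $k>2$ somewhere, then $k'\ge k^2-k-1$ forces a blow-up. If $k<k_0$ somewhere, then $k'\le(M+1)k-c$ forces $k$ to become negative. Both are impossible. ∎

### 7.2 Proof of Proposition 3.2

We follow the monotonicity and compactness argument of [2, 8], keeping track of the constants.

By Lemma 3.1, $v_0\in C_b^2$, $\|v_0\|\le MS^2$, and $\|v_0'\|+\|v_0''\|\le M^C$. The variational formula for $f$ gives $R_0\ge0$.

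Suppose that $v_n\in C_b^2$ and $R_n\ge0$. Then $\pi_{n+1}$ has bounded continuous drift and reward, so $v_{n+1}\in C_b^2$ solves (2.5). Since $T_q\le H$, we have $R_{n+1}\ge0$. With $b=H'(v_n')$, we have $\mathcal L(v_{n+1}-v_n)=-R_n$, so $v_{n+1}\ge v_n$. Comparison with the constant solution $H(0)/c$ gives $\|v_n\|\le MS^2$ for all $n$.

Put $p=v_n'$. From $R_n\ge0$ and (2.3),
$$
p'\ge-M(2+|p|).
$$
If $p(x)\ge12$, then $p\ge p(x)/6$ on $[x,x+1/M]$, so $p(x)\le12M\|v_n\|$. If $p(x)\le-12$, then $p\le p(x)/6$ on $[(x-1/M)^+,x]$. In this case either $|p(x)|\le12M\|v_n\|$, or $x<1/M$ and $p(x)/6\ge v_n'(0)\ge v_0'(0)$. Thus $\|v_n'\|\le M^C$, and (2.5) gives $\|v_n''\|\le M^C$.

The increasing sequence $v_n$ therefore converges in $C^1_{\rm loc}$ to a limit $v_\infty$. Passing to the limit in (2.5) shows that $v_\infty$ solves (2.4) and obeys the same bounds. Comparison with the subsolution $0$ gives $v_\infty\ge0$.

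Finally, apply Itô's formula to $e^{-ct}v_\infty(X_t)$ up to ruin. By the variational formula for $f$, we get $v_\infty\ge J(\cdot,\pi)$ for every admissible $\pi$, with equality for the Gibbs policy of $v_\infty$. Hence $v_\infty=V$, and $\pi^*$ is optimal. ∎
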